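# The Price of Ex-Post Group Fairness in Set Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair $k$-set packing, elements belong to $c$ groups, and each group must be covered in a prescribed proportion. A lottery over packings can meet the proportions in expectation while every packing it draws is unfair. We determine how much weight is lost when a single packing must meet them to within any fixed factor $\gamma>1$. The result is asymptotic in $k$ and concerns large instances, where each group's expected coverage is large and no single set carries much of the weight. For $c=k^{a+o(1)}$ groups with fixed $a>0$, the worst-case ratio between the best fair lottery and the best fair packing is

$$\Big(\max_{r\in\mathbb N}\frac{r-1-1/a}{r^2}+o(1)\Big)\,k .$$

The upper bound is an existence theorem for arbitrary nonnegative additive objectives. It needs no assumption on element frequencies and no balance among the groups. The lower bound is unconditional.

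## 1 Introduction

A kidney exchange that prioritizes hard-to-match patients by lottery still carries out only one collection of transplants. The same holds for a crew schedule or a barter market. A group that is treated well on average may therefore get little from the solution actually implemented.

[Duppala *et al.*, 2023] formalized this issue as fair $k$-set packing (FAIRSP). The input is a collection $\mathcal S$ of nonempty sets of size at most $k$ with weights $w\ge0$, a coloring of the elements with $c$ colors, and positive proportions $p_1,\dots,p_c$ summing to one. A *packing* is a family of disjoint sets, and a *lottery* is a distribution over packings. Let $N_\ell$ count the covered elements of color $\ell$, and let $N=\sum_\ell N_\ell$. FAIRSP asks for a lottery of maximum expected weight subject to $\mathbb E[N_\ell]=p_\ell\,\mathbb E[N]$ for all $\ell$.

Duppala et al. obtained an approximation factor of about $k$ with fairness in expectation. With approximate fairness of the realized packing, they obtained $O(ck^2)$ on large instances with balanced proportions and restricted element frequencies. This leaves open how much ex-post fairness *must* cost, even with unlimited computation.

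Small instances say little about that question. Take the rows and columns of a grid, and add a private red element to each row and a private blue element to each column. No packing serves both colors. With many disjoint copies of the grid, however, we use rows in half of them and columns in the rest, and lose nothing. We study the loss that persists however large the instance is.

For large $k$ and polynomially many groups, we determine this loss up to a factor $1+o(1)$. Some values are:

| Number of groups | $k^{1/2}$ | $k$ | $k^2$ | $k^3$ | $k^5$ |
|---|---|---|---|---|---|
| Worst-case loss factor | $k/12$ | $k/8$ | $k/6$ | $5k/27$ | $k/5$ |

## 2 Related Work

For $k=2$, the dependent rounding of [Chekuri *et al.*, 2011] shows that ex-post fairness is asymptotically free on large instances. Proportionally fair matchings are studied by [Duppala *et al.*, 2024]. For general $k$, sampling with alterations easily bounds the loss on large instances by $O(k)$. We know of no earlier result that determines the dependence on $c$ or the leading constant. The price of fairness of [Dickerson *et al.*, 2014] is a different quantity, comparing fair with unconstrained solutions.

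Without fairness constraints, the best polynomial-time approximation factor is $(1/4+o(1))k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [Hajiaghayi and Mittal, 2026; Hu *et al.*, 2026]. Those results concern a single objective. From Hajiaghayi and Mittal we borrow a gadget, and the idea of committing to a cheap sub-packing at a stationary point of a penalized quadratic potential. The unpenalized potential goes back to [Motzkin and Straus, 1965]. Our lower-bound instances follow the template of [Lee *et al.*, 2025].

Combining two packings is the bi-hole problem of [Axenovich *et al.*, 2021]. Logarithmic gains for graphs with colorable neighborhoods appear in [Alon, 1996; Dhawan, 2026]. Closest to our main lemma is the theorem of [Janzer *et al.*, 2024]: for $s>2$, an $n$-vertex graph of large average degree $d\le n^{1-2/s}$ has a subgraph of average degree at least $s$ on at most $nd^{-s/(s-2)}(\log d)^{O_s(1)}$ vertices. Our lemma is an approximate analogue for arbitrary set systems. Like their proof, it uses balanced rooted trees in the spirit of [Bukh and Conlon, 2018].

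## 3 Preliminaries and Main Contributions

We write $[n]=\{1,\dots,n\}$ and $g(M)=\sum_{v\in M}g(v)$. If $x$ is the vector of marginals of a lottery, then $x\cdot g=\sum_v x_vg(v)$ is the expectation of $g$.

**Ex-post fairness.** A packing is *$\gamma$-fair* if $N_\ell/p_\ell\le\gamma N_q/p_q$ for all colors $\ell,q$. This is the event in the SRF guarantee of Duppala et al. Let $\mathrm{OPT}$ be the FAIRSP optimum, and let $\mathrm{OPT}_\gamma$ be the largest weight of a $\gamma$-fair packing.

**Price of ex-post fairness.** An instance is *$B$-large* if $\mathrm{OPT}\ge B\max w>0$ and some optimal lottery has $\mathbb E[N_\ell]\ge B$ for all $\ell$. Over instances with parameters $k$ and $c$, define

$$\rho_\gamma(k,c)=\lim_{B\to\infty}\ \sup_{B\text{-large instances}}\ \frac{\mathrm{OPT}}{\mathrm{OPT}_\gamma}.$$

**The function $\lambda$.** For $\tau>1$ let

$$\lambda(\tau)=\max_{r\in\mathbb N}\frac{r-\tau}{r^2}.$$

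This function is continuous and piecewise linear, with breakpoints at $r(r+1)/(2r+1)$ for $r\ge 2$. It satisfies $\lambda(\tau)\le 1/(4\tau)$, with equality exactly when $2\tau$ is an integer.

### 3.1 Main Contributions

**Theorem 1.** *Fix $\gamma>1$ and $a>0$. If $k\to\infty$ and $c=k^{a+o(1)}$, then*
$$\rho_\gamma(k,c)=\big(\lambda(1+1/a)+o(1)\big)k .$$

The upper bound follows from a general statement: one packing reproduces, at a common scale, polynomially many expectations of any lottery.

**Theorem 2.** *Fix $a,\varepsilon>0$ and put $\alpha=(\lambda(1+1/a)+\varepsilon)k$. For every sufficiently large $k$ there is $B$ with the following property. Let $x$ be the marginals of a lottery over packings of sets of size at most $k$. Let $g_1,\dots,g_L:\mathcal S\to[0,1]$ satisfy $L\le k^a$ and $x\cdot g_j\ge B$ for all $j$. Then some packing $M$ satisfies*
$$g_j(M)=(1\pm 1/k)\,\frac{x\cdot g_j}{\alpha}\qquad\text{for all } j.$$

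**Remark 1.** Letting $a\to0$ shows that the price is $o(k)$ when $c=k^{o(1)}$. We do not claim a polynomial-time algorithm. The thresholds on $k$ and $B$ are very large, so the theorems do not settle small cases such as $k=3$.

## 4 From a Lottery to a Single Packing

**Challenges and techniques.** We take sets from the packings of the lottery in pieces, each too small to matter much to any group. A piece is cheap if its members largely block the same other sets, and small pieces have less opportunity to overlap in this way. The function $\lambda$ measures this trade-off.

Section 4.1 designs tree-shaped overlap patterns. Section 4.2 uses them to find small cheap pieces in any set system. Section 4.3 assembles the pieces. Until the proof of Theorem 2, we fix an irrational $\tau>1$ and $0<\varepsilon<1/100$, and write $\lambda=\lambda(\tau)$.

### 4.1 Overlap Patterns

A *pattern with $r$ slots* is a finite rooted tree whose nodes alternate between *hub nodes* and *set nodes*. Each hub node has a slot in $[r]$, and each set node is adjacent to exactly one hub node of each slot. The root is a hub node with one child. Some childless hub nodes are designated *seeds*. The root and the seeds form the *boundary*.

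For a set node $z$, let $T_z$ be the pattern formed by $z$, its parent and its descendants. Let $|T_z|$ be its number of set nodes, and define
$$\operatorname{ex}(z)=\#\{\text{seeds of }T_z\}-(\tau-1)|T_z|.$$
A pattern is *admissible* if $\operatorname{ex}(z)<1$ for every set node and $\operatorname{ex}(z)<0$ for the child of the root.

**Lemma 1.** *There is $t=t(\tau,\varepsilon)$ with the following property. Let $r\ge1$ and $s_1\ge\dots\ge s_r\ge0$ with $\sum_i s_i\le1$. Charge $s_i^2$ for each non-boundary hub node of slot $i$. Then in some admissible pattern with at most $t$ set nodes, each charge can be split into nonnegative shares among the adjacent set nodes so that no set node pays more than $\lambda+\varepsilon$.*

The payment property passes to every $T_z$.

*Proof.* Write $\tau=n+\beta$ with $n=\lfloor\tau\rfloor$. If $r\le n$, use one set node whose hub nodes all lie on the boundary.

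Otherwise, let $m\ge2$ be the least integer with $m(1-\beta)>1$. Put
$$\delta=1-\beta-\tfrac1m>0,\qquad \theta=(\delta m(m-1))^{-1/2}>1.$$
Every set node gets seeds in slots $1,\dots,n-1$ and childless non-seed hub nodes in slots above $n+1$. It pays $\sum_{i>n+1}s_i^2$ for the latter. Then $\operatorname{ex}(z)$ equals the number of slot-$n$ seeds in $T_z$ minus $\beta|T_z|$. It remains to arrange slots $n$ and $n+1$.

*Case A: $s_n\ge\theta s_{n+1}$.* Let $m-1$ set nodes share a hub node of slot $n+1$. In slot $n$, one of them has the root and the others have seeds. Their values of $\operatorname{ex}$ are $(m-1)(1-\beta)-1<0$ and $1-\beta$, respectively. Each pays
$$F_A(s)=\frac{s_{n+1}^2}{m-1}+\sum_{i>n+1}s_i^2 .$$

*Case B: $s_n<\theta s_{n+1}$.* A *block* consists of $m$ set nodes sharing a hub node of slot $n+1$. In slot $n$, its top node has its parent, $m-2$ further nodes have seeds, and its bottom node has a previously built hub node.

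Define the *load* $b$ of a slot-$n$ hub node to be $1$ for a seed, and otherwise the sum of $\operatorname{ex}$ over its children. Put $\beta'=1-m\delta=2-m(1-\beta)\in(0,1)$. A block built over load $b$ has top value $b-\beta'$, bottom value $b-\beta$, and other values $1-\beta$.

We can thus subtract $\beta'$ from any load that is at least $\beta'$. We can also add two non-seed loads with sum at most $1$, by identifying their hub nodes. Starting from a seed, we reach the load $b_0=1\bmod\beta'\le1-\beta'$. From any load $b<\beta'$ we then reach $(b+b_0)\bmod\beta'$. Since $\beta'$ is irrational, a number of steps depending only on $\tau,\varepsilon$ gives a load in $(\beta'-\varepsilon,\beta')$. One final block over this load completes an admissible pattern.

At a non-boundary slot-$n$ hub node of load $b$, each child $z$ pays $\operatorname{ex}(z)s_n^2$ and the parent pays $(1-b)s_n^2$. In a non-final block these payments total $m\delta s_n^2$. This is at most $\delta s_n^2+s_{n+1}^2/m$ by the case assumption. Hence the block's charge $s_{n+1}^2$ can be split so that each of its nodes pays exactly
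$$F_B(s)=\delta s_n^2+\frac{s_{n+1}^2}{m}+\sum_{i>n+1}s_i^2 .$$
In the final block, the bottom node pays at most $\varepsilon$ more.

*Bounding the payments.* We show that $F_A$ and $F_B$ are at most $\lambda(\sum_i s_i)^2$ in their respective cases. We may lower $s_1,\dots,s_{n-1}$ to $s_n$. For $j>n$, let $v_j(\vartheta)$ have $n$ entries $\vartheta$, then $j-n$ entries $1$, then zeros.

In Case B, $s$ is a nonnegative combination of the vectors $v_j(1)$ and $v_j(\theta)$. In Case A, it is a nonnegative combination of the $v_j(\theta)$ and a vector on which $F_A=0$. Since $\sqrt{F_A}$ and $\sqrt{F_B}$ are seminorms, it suffices to check these vectors.

First, $F_B(v_j(1))=j-\tau\le\lambda j^2$. At $v_j(\theta)$, both functions equal
$$j-\tau+\frac{1-\theta^{-2}}{m(m-1)}\le\lambda j^2+\frac{2(\theta-1)}{m(m-1)} .$$
This is at most $\lambda(j+n(\theta-1))^2$ whenever $\lambda jnm(m-1)\ge1$. Since $\lambda\ge1/(4n+4)$, that condition holds if $n\ge2$ or $m\ge3$.

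If $n=1$ and $m=2$, then $\tau<3/2$ and $\lambda>1/6$, so the condition holds for $j\ge3$. For $j=2$ the payment is $1$. Here $\theta=(1-2\beta)^{-1/2}\ge1/(1-\beta)$ and $\lambda\ge(1-\beta)/4$, so $\lambda(1+\theta)^2\ge4\lambda\theta\ge1$. ∎

### 4.2 Small Cheap Pieces

Let $\sim$ be a symmetric relation on a finite set $V$, with loops allowed and neighborhoods $\Gamma(v)$. Let $0\le\mu_v\le\nu_v$ be weights with $\nu(\Gamma(v))\le2$ for all $v$. An ordered pair $v\sim v'$ has *weight* $\nu_v\nu_{v'}$, and $W(S,T)$ is the total weight of such pairs in $S\times T$. For $g:V\to\mathbb R$ define
$$\operatorname{cost}(g)=\sum_{v\sim v'}\mu_v\nu_{v'}\,g(v)g(v') .$$
In the application, the weight of $v$ is multiplied by $1-g(v)$. So $g(v)=1$ deletes $v$, and a negative value increases its weight.

**Lemma 2.** *There is $C=C(\tau,\varepsilon)\ge1$ such that the following holds for every $\delta>0$ and all $k\ge k_0(\tau,\varepsilon,\delta)$. Let $(Y_o)_{o\in O}$ be a nonempty family of subsets of $V$, with each vertex in at most $k$ of them, such that*
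$$\nu(Y_o)\le2,\qquad \mu(Y_o)\nu(Y_o)\le1,\qquad |O|\ge\delta k\,\nu(V).$$
*Then there are sets $R_o\subseteq V$, with $\nu(R_o)\le C$ and each vertex in at most $Ck$ of them, having this property. For any $\varphi_1,\dots,\varphi_L:O\to[0,1]$, there are a nonempty $Q\subseteq O$ and $g:V\to[-C,1]$ with:*

*(a) $g=1$ on $\bigcup_{o\in Q}Y_o$, and $g=0$ outside $\bigcup_{o\in Q}R_o$;*

*(b) $\operatorname{cost}(g)\le(\lambda+3\varepsilon)|Q|$;*

*(c) $\varphi_j(Q)\le k^{-\tau/(\tau-1)}(\ln k)^2\,\varphi_j(O)+B'$ for all $j$, where $B'=B'(\tau,\varepsilon,k,L)$.*

**Intuition behind the analysis.** We split each $Y_o$ into a few parts that barely interact. For each part we identify a large class of members of $O$, called a hub, whose corresponding parts look statistically alike. Deleting several parts from one hub then costs about as much as deleting one, if the surviving vertices are reweighted as in [Johansson, 1996]. Finally, we embed many copies of a pattern on few boundary hubs, so that the boundary is essentially free.

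*Proof.* Take $t$ from Lemma 1. Choose $\eta>0$ small in terms of $t,\varepsilon$, and then $\xi>0$ small in terms of $\eta$. Constants in $O(\cdot)$ depend only on $\tau,\varepsilon,\eta$. Terms $o(1)$ vanish as $k\to\infty$, uniformly over the input. We call the members of $O$ *candidates*.

**Step 1: anchors.** Make each vertex $v$ an *anchor* independently with probability $\min(1,\nu_v/\eta)$. Put
$$H_o=\{v:\nu(\Gamma(v)\cap Y_o)\ge\eta\},$$
so that $\nu(H_o)\le4/\eta$. Let $A_o$ be the set of anchors in $H_o$. Let $P_o^0$ consist of the vertices of $Y_o$ with no neighbor in $A_o$. Then $\mathbb E|A_o|\le4/\eta^2$. Also $\mathbb E\,W(P^0_o,H_o)\le2\eta$, because $se^{-s/\eta}\le\eta$.

Define
$$\chi(a,a')=W(\Gamma(a),\Gamma(a'))+\nu(\Gamma(a)\cap\Gamma(a')).$$
We have $\chi(a,a)\le6$ and $\sum_{a'\in V}\nu_{a'}\chi(a,a')\le12$. By Markov's inequality, each of the following holds with probability at least $7/8$: there are at most $8\nu(V)/\eta$ anchors, and
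$$|A_o|\le r_0:=\frac{32}{\eta^2},\qquad W(P_o^0,H_o)\le16\eta,\qquad \sum_{a\in A_o}\ \sum_{\text{anchors }a'}\chi(a,a')\le\frac{576}{\eta^3}. \tag{1}$$
Fix a choice of at most $8\nu(V)/\eta$ anchors for which at least half the candidates satisfy (1), and discard the other candidates. For every $G\ge0$, splitting according to whether $v'\in H_o$ gives
$$\sum_{v\in P^0_o,\ v'\sim v}\nu_v\nu_{v'}G(v')\le\eta\sum_{v'}\nu_{v'}G(v')+16\eta\max G. \tag{2}$$
Since $\sum_o\nu(\Gamma(a)\cap Y_o)\le2k$, each anchor lies in at most $2k/\eta$ of the sets $A_o$. From now on we consider only anchors lying in some $A_o$.

Call two anchors *close* if they are equal or $\chi(a,a')\ge\xi$. By (1), each anchor is close to $O(1/\xi)$ anchors.

**Step 2: hubs.** We use constants $1=\omega_0\ge\omega_1\ge\cdots$, specified below. Two anchors are *$j$-linked* if they are close or lie together in at least $\omega_jk$ of the sets $A_o$. This graph has degree $O(1/\xi+1/\omega_j)$.

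For each $o$ there is $j\le r_0$ such that the graphs induced on $A_o$ at levels $j$ and $j+1$ have the same components. Number these components $1,\dots,r$. Partition $Y_o\setminus P^0_o$ into parts $P_o^1,\dots,P_o^r$ so that every vertex of $P^i_o$ has a neighbor in component $i$. Round $\mu(P_o^i)$ and $\nu(P^i_o)$ down to multiples $\bar\mu_i,\bar\nu_i$ of $\xi$.

Keep only the candidates with the most common value of $(j,r,(\bar\mu_i,\bar\nu_i)_i)$, and call this family $O$ again. It is a fraction of the original family that depends only on $\eta,\xi$. Put $s_i=\sqrt{\bar\mu_i\bar\nu_i}$ and reorder so that $s_1\ge\dots\ge s_r$. By Cauchy–Schwarz, $\sum_is_i\le1$.

If $r=0$, take one candidate, let $g$ be the indicator of its set, and put $R_o=Y_o$ for all $o$. By (2), this proves the lemma. So assume $r\ge1$.

A *hub* of slot $i$ is initially a class of candidates with the same $i$th component. The *anchors* of hub $h$ are those of this component. Its *region* $X_h$ is the union of their neighborhoods, so $\nu(X_h)\le2r_0$. For $o$ uniform in $h$, let $q_h(v)=\Pr[v\in P_o^i]$. Let $\operatorname{Cov}_h(v,v')$ be the covariance of the events $v\in P_o^i$ and $v'\in P^i_o$. Put
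$$\operatorname{cov}(h)=\sum_{v,v'\in X_h}\nu_v\nu_{v'}|\operatorname{Cov}_h(v,v')|.$$

We refine the hubs by the conditioning argument familiar from [Raghavendra and Tan, 2012]. Subclasses inherit anchors and regions. Consider the current subclasses of one initial hub, and average over them in proportion to size.

If the average of $\operatorname{cov}(h)$ exceeds $\xi$, Cauchy–Schwarz gives a vertex $v'$ for which the average of $\sum_v\nu_v\operatorname{Cov}_h(v,v')^2$ is at least $\xi^2/(2r_0)^3$. Split every subclass according to whether $v'\in P^i_o$. This raises the average of $\sum_v\nu_vq_h(v)^2$ by at least the same amount. That average never exceeds $2$, so the number of rounds is bounded in terms of $\eta,\xi$. Afterwards, in each slot, the hub of a uniform candidate satisfies
$$\mathbb E\operatorname{cov}(h)\le\xi. \tag{3}$$

The components have bounded size in a graph of bounded degree. Hence there is a constant $K$, depending on $\delta,\eta,\xi,\omega_j$ but not on $\omega_{j+1}$, such that each anchor belongs to at most $K$ hubs and there are at most $K|O|/k$ hubs. We choose the sequence so that $\omega_{j+1}\le\xi^3/K$, and put $D=\xi k/K$. Call two hubs *close* if they have close anchors. Then:

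- **(H1)** There are at most $\xi|O|/D$ hubs. So at most $\xi|O|$ candidates lie in a hub of size less than $D$.
- **(H2)** Distinct hubs of one candidate are not close.
- **(H3)** If $|h|\ge D$ and $o$ is uniform in $h$, then another hub of $o$ is close to a given hub with probability $O(\xi)$.

For (H3), only $O(1/\xi)$ anchors are close to an anchor of the given hub. Suppose one of them lies in another hub of some member of $h$. Then it is not $(j+1)$-linked to the anchors of $h$, so it belongs to $A_o$ for fewer than $\omega_{j+1}k\le\xi^2D$ members $o$ of $h$.

Finally, define
$$R_o=Y_o\cup\{v:q_h(v)\ge\xi\text{ for some hub }h\ni o\},$$
and put $R_o=Y_o$ for discarded candidates. Then $\nu(R_o)\le2+2r_0$. Since $\sum_h|h|q_h(v)\le k$, each vertex lies in at most $k+k/\xi$ of these sets.

**Step 3: most copies of a pattern are good.** Take the pattern that Lemma 1 gives for $s_1,\dots,s_r$. A *copy* of $T_z$ maps set nodes to candidates and hub nodes to hubs, preserving slots and incidence. In a *random copy*, the top candidate is uniform in $O$, and each further candidate is chosen independently and uniformly from its parent hub. Denote this law by $\mathsf P$. Under $\mathsf P$, every candidate is uniform in $O$. Given the hub at a node, the adjacent candidates are independent and uniform in it.

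Consider a non-boundary hub node of slot $i$, with hub $h$ and $b\le t$ adjacent candidates. Let $P$ be the union of their $i$th parts, and define
$$g_h(v)=\begin{cases}1&\text{if }v\in P\text{ or }q_h(v)>1-\varepsilon,\\ 1-(1-q_h(v))^{1-b}&\text{if }v\notin P\text{ and }\xi\le q_h(v)\le1-\varepsilon,\\ 0&\text{otherwise.}\end{cases}$$
This function is supported on $X_h$ and satisfies
$$-\varepsilon^{-t}\le g_h\le1,\qquad |g_h|\le\mathbf 1_P+t\varepsilon^{-t}q_h. \tag{4}$$

Let $\bar g_h$ be its mean given $h$. It equals $q_h$ where $\xi\le q_h\le1-\varepsilon$, equals $1$ where $q_h>1-\varepsilon$, and lies in $[0,t\xi]$ elsewhere. Therefore
$$\operatorname{cost}(\bar g_h)\le\Big(\sum_v\mu_v\bar g_h(v)\Big)\Big(\sum_v\nu_v\bar g_h(v)\Big)\le(1-\varepsilon)^{-2}s_i^2+O(\xi).$$

The joint law of two events is within total variation distance $2|\operatorname{Cov}|$ of the product law. Hence, given $h$, the covariance of $g_h(v)$ and $g_h(v')$ is $O(|\operatorname{Cov}_h(v,v')|)$ in absolute value. Every sum $\sum_v\beta_vg_h(v)$ with fixed $|\beta_v|\le\nu_v$ thus has variance $O(\operatorname{cov}(h))$. Apply this to the inner sums in
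$$\operatorname{cost}(g_h)-\operatorname{cost}(\bar g_h)=\sum_v\mu_vg_h(v)\sum_{v'\sim v}\nu_{v'}(g_h-\bar g_h)(v')+\sum_{v'}\nu_{v'}\bar g_h(v')\sum_{v\sim v'}\mu_v(g_h-\bar g_h)(v).$$
With (3), we get $\mathbb E|\operatorname{cost}(g_h)-\operatorname{cost}(\bar g_h)|=O(\sqrt\xi)$.

Call a copy *good* if the hubs at distinct hub nodes are not close, and every non-boundary hub node of slot $i$ satisfies
$$\operatorname{cost}(g_h)\le(1-\varepsilon)^{-2}s_i^2+\xi^{1/4}. \tag{5}$$
Exposing the copy from the top and using (H1)–(H3), the first condition fails with probability $O(\xi)$. By Markov's inequality, the second fails with probability $O(\xi^{1/4})$. So a random copy of any $T_z$ is bad with probability at most $1/(8t)$.

A good copy is injective on hub nodes. It is also injective on set nodes, since patterns with two set nodes have $r\ge2$.

**Step 4: many good copies on few boundary hubs.** Put $\sigma=D^{-1/(\tau-1)}$. Independently for each seed node, activate each hub of its slot with probability $\sigma$. Process the set nodes $z$ from the bottom up, using fresh randomness each time.

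- A candidate is *available at $z$* if two conditions hold. For each seed child of $z$, its hub in that slot is active. For each set node $z'$ two levels below $z$, its hub in the slot of the parent of $z'$ has chosen a candidate for $z'$. These choices attach a copy of $T_z$ to the available candidate.
- A hub $h$ in the slot of the parent of $z$ is *crowded* if it has more than $\ln k$ available candidates. If $h$ is not crowded and $|h|\ge D$, it *chooses* at most one available candidate for $z$, each with probability $D/(|h|\ln k)$.

Define
$$\Pi_z=\sigma^{\#\{\text{seeds of }T_z\}}(D/\ln k)^{|T_z|-1}=\frac{\sigma^{\operatorname{ex}(z)}}{D\,(\ln k)^{|T_z|-1}} .$$
Different branches use independent randomness. By induction, for every copy $X$ with top candidate $o$,
$$\Pr[o\text{ is available at }z\text{ with copy }X]\le\Pi_z\,\mathsf P(X\mid o). \tag{6}$$
In particular, each hub chooses for $z$ with probability at most $\Pi_zD/\ln k$.

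We claim that for some $z$, the expected number of available candidates in crowded hubs exceeds $\Pi_z|O|/(4t)$. Suppose not. Write $(1-e_z)\Pi_z$ for the probability that a uniform candidate is available at $z$. Write $(1-e'_z)\Pi_zD/\ln k$ for the probability that its hub chooses for $z$.

The choice rule and (H1) give $e'_z\le e_z+1/(4t)+\xi$. Independence and the inequality $\prod(1-x_i)\ge1-\sum x_i$ give $e_z\le\sum_{z'}e'_{z'}$, summed over the set nodes two levels below $z$. So the top set node has $e'_z\le1/2$. But there $\operatorname{ex}(z)<0$, so $\Pi_zD/\ln k\to\infty$ and a probability exceeds $1$. This proves the claim.

Fix such a $z$. Retain each hub in the slot of its parent independently with probability $\sigma\ln k/(\Pi_zD)$. This is at most $1$ because $\operatorname{ex}(z)<1$. Let $\mathcal U$ be the family of good copies attached to available candidates in retained crowded hubs. Their top candidates are distinct.

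Let $Z$ count the hubs on their boundaries, and let $Q_0$ be the set of all their candidates. With $n_*=\sigma|O|\ln k/D$, we have
$$\mathbb E|\mathcal U|\ge\frac{n_*}{8t},\qquad \mathbb EZ=O\Big(\frac{n_*}{\ln k}\Big),\qquad \Pr[o\in Q_0]\le\frac{t\sigma\ln k}{D}.$$
The first bound follows from the claim, (6) and Step 3. The second uses (H1) for active seeds and the definition of crowding for roots. The third follows from (6) and the uniform marginals of $\mathsf P$.

Hubs have at most $2k/\eta$ members, and the pattern has bounded size. So the pairs of events "$o\in Q_0$" and "$o$ tops a copy in $\mathcal U$" have a dependency graph, defined by shared random variables, of degree less than some $B_1=B_1(\tau,\varepsilon,k)$. Coloring this graph and applying Hölder's inequality gives
$$\mathbb E e^{\varphi_j(Q_0)/B_1}\le e^{2\mathbb E\varphi_j(Q_0)/B_1}.$$
Conditioning on $o$ topping a copy leaves the joint law of all but $B_1$ summands of $\varphi_j(Q_0)$ unchanged. Put $B'=B_1(1+\ln 2L)$. With conditional probability at least $1/2$, all $j$ then satisfy $\varphi_j(Q_0)\le2\mathbb E\varphi_j(Q_0)+B'$.

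Consequently, some outcome has $\mathcal U\neq\emptyset$ and $Z=o(|\mathcal U|)$, with (c) holding for $Q_0$. Fix it.

**Step 5: separating the copies.** A copy *touches* a pair $v\sim v'$ if an endpoint lies in one of its sets $Y_o$ or regions $X_h$. Let $M_{vv'}$ count the copies touching the pair, and let $M_h$ count those using hub $h$. Then
$$\sum_{v\sim v'}\nu_v\nu_{v'}M_{vv'}+\sum_hM_h=O(|\mathcal U|).$$

Suppose we keep each copy with probability $2^{-i}$. At least two of $M$ given copies survive with probability at most $\min(1,M^24^{-i})$, and
$$\sum_{i\ge1}2^i\min(1,M^24^{-i})\le4M.$$
Choose $J\to\infty$ with $2^JZ=o(|\mathcal U|)$, and average over $i\le J$. We obtain a nonempty $\mathcal U'\subseteq\mathcal U$ for which each of the following is $o(|\mathcal U'|)$: the number $Z$, the number of hubs used by two copies, and the weight of pairs touched by two copies.

Call a hub of $\mathcal U'$ *shared* if it is on a boundary or is used by two copies, and *private* otherwise. Let $Q\subseteq Q_0$ consist of the candidates in $\mathcal U'$, so $|Q|\ge|\mathcal U'|$. Set $g=1$ on $\bigcup_{o\in Q}Y_o$. Elsewhere, set $g(v)=g_h(v)$ if $v$ lies in the region of exactly one private hub $h$, and $g(v)=0$ otherwise. Then (a) and (c) hold.

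For (b), we compare $g(v)g(v')$ with $\sum_{h\text{ private}}g_h(v)g_h(v')$, considering four kinds of pairs in turn.

1. *Pairs touched by two copies, or with an endpoint in a shared region.* These have weight $o(|\mathcal U'|)$. At most $Kn(v)$ private regions contain $v$, where $n(v)$ counts the anchors of $\mathcal U'$ adjacent to $v$. By (1), $\sum_v\nu_vn(v)^2=O(|\mathcal U'|)$. By Cauchy–Schwarz, these pairs contribute an error $o(|\mathcal U'|)$.
2. *Remaining pairs whose endpoints meet two different regions of one copy.* The copy is good, so the error is $O(\xi)$ per copy.
3. *Remaining pairs with an endpoint in some $P^0_o$.* Apply (2) with $G$ equal to the indicator of the union of the copy's sets $Y_o$ plus $\max_h|g_h|$ over its non-boundary hubs. By (4), both $\max G$ and $\sum_v\nu_vG(v)$ are bounded in terms of $t,\varepsilon$ alone. Here we use that the masses $\sum_v\nu_vq_h(v)$ sum to at most $3$ over the hubs of one candidate. By the choice of $\eta$, the error is at most $\varepsilon/2$ per copy.
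4. *All other pairs.* The two expressions agree, because $g_h=1$ on the parts belonging to $h$.

A candidate adjacent to a private hub occurs in only one copy. By Lemma 1, the charges $s_i^2$ of the private hubs therefore sum to at most $(\lambda+\varepsilon)|Q|$. With (5),
$$\operatorname{cost}(g)\le(1-\varepsilon)^{-2}(\lambda+\varepsilon)|Q|+\big(\tfrac\varepsilon2+O(\xi^{1/4})+o(1)\big)|\mathcal U'|\le(\lambda+3\varepsilon)|Q|.$$
The constant $C=\max(\varepsilon^{-t},\,2+2r_0,\,1+1/\xi)$ does not depend on $\delta$. ∎

### 4.3 Serving All Groups at Once

We combine the objectives by exponential weights, as in [Young, 2001].

**Lemma 3.** *Fix $0<a<1/(\tau-1)$. For all large $k$ and every $L$, there is $B$ with the following property. Let $x$ be the marginals of a lottery in which every packing of the support has probability at least $k^{-a}$. Let $f_1,\dots,f_L:\mathcal S\to[0,1]$ satisfy $x\cdot f_j\ge B$, and let $\pi$ be a probability vector on $[L]$. Then some packing $M$ satisfies*
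$$f_j(M)\ge\frac{x\cdot f_j}{(\lambda+25\varepsilon)k}$$
*for all $j$ outside a set of $\pi$-measure at most $e^{-(\ln k)^2}$.*

*Proof.* Delete the sets $v$ with $x_v=0$ or $\sum_j\pi_jf_j(v)=0$. Write $v\sim v'$ when two sets intersect, so that $v\in\Gamma(v)$. With $C$ from Lemma 2, put
$$y^0=x/k,\quad b_j=y^0\cdot f_j,\quad \kappa=\varepsilon/C^3,\quad \Lambda=\lambda+22\varepsilon,\quad \Theta=(\ln k)^3.$$

A *state* is a packing $M$ together with a vector $y\ge0$ that vanishes on all sets meeting a member of $M$. Let $d_v=y(\Gamma(v))$ and $h_v(s)=s\ln(1+s/y_v^0)$. Define
$$\psi_v=y_v(2-d_v)-\kappa h_v(y_v),\qquad F_j=\frac{\Lambda f_j(M)+\sum_vf_j(v)\psi_v}{b_j},\qquad \Phi=\sum_j\pi_je^{-\Theta F_j}.$$
Since $\psi_v\le y_v(2-y_v)$, we have $\Phi\to\infty$ as $\max y\to\infty$. So some state minimizes $\Phi$.

The state $(\emptyset,y^0)$ has $d_v\le1$, so the minimum is at most $e^{-\Theta(1-\kappa)}$. If the minimizer has $y=0$, then $\Lambda f_j(M)\ge(1-2\kappa)b_j$ outside measure $e^{-\kappa\Theta}$, which proves the lemma. We assume $y\ne0$ and find a better state. All sums below run over the support of $y$.

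**Stationarity.** Put $\hat w_j=\pi_je^{-\Theta F_j}/b_j$, $u_v=\sum_j\hat w_jf_j(v)>0$ and $\mu_v=u_vy_v$. Vanishing of the derivative in $y_v$ means
$$\mu(\Gamma(v))=u_v\big(2-d_v-\kappa h'_v(y_v)\big).$$
Hence
$$d_v\le2,\qquad y_v\le e^{2/\kappa}y^0_v,\qquad \mu(\Gamma(v))\le u_v(2-d_v). \tag{7}$$
Keep $u$ fixed and replace $y_v$ by $y_v(1-g(v))$, where $g\le1$. The linear term in the change of $\sum_vu_v\psi_v$ vanishes. Since $h_v''(s)\le2/s$ and $s\ln s-s+1\le(s-1)^2$, this sum decreases by at most
$$\sum_{v\sim v'}\mu_vy_{v'}g(v)g(v')+2\kappa\sum_v\mu_vg(v)^2. \tag{8}$$

**Choosing a scale.** Fix $p\ge2$ with $2(1-\varepsilon)^p\le\varepsilon/10$. Choose $s>0$ maximizing $s^p\,y(\{u\ge s\})$, and rescale $\hat w,u,\mu$ so that this value is $1-\varepsilon$. With $y_*=y(\{u\ge1-\varepsilon\})$, we have
$$y(\{u\ge s\})\le\big((1-\varepsilon)/s\big)^py_*\qquad\text{for all }s>0.$$
Thus $\mu(\{u>1\})\le\varepsilon y_*/10$, and $V=\{\varepsilon\le u\le1\}$ has $y(V)\le\varepsilon^{-p}y_*$.

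Consider the sets $o$ with $1-\varepsilon\le u_o\le1$ and $\mu(\Gamma(o)\cap\{u>1\})\le\varepsilon$. By Markov's inequality and $d_v\le2$, their $y$-mass is at least $y_*/2$. By (7), some packing of the lottery contains a family $O$ of at least $ke^{-2/\kappa}y_*/2$ of them. Each $o\in O$ satisfies
$$\mu(\Gamma(o)\setminus V)\le3\varepsilon,\qquad \mu(\Gamma(o))\,d_o\le d_o(2-d_o)\le1.$$
Every set meets at most $k$ members of $O$. So Lemma 2 applies on $V$ with $\nu=y$, $Y_o=\Gamma(o)\cap V$ and $\delta=\varepsilon^pe^{-2/\kappa}/2$.

Define
$$\tilde f_j(v)=y_v\Big(f_j(v)+\sum_{v'\sim v}y_{v'}f_j(v')\Big).$$
Apply Lemma 2 with the $2L$ functions $f_j$ and $o\mapsto\tilde f_j(R_o\cup\Gamma(o))/(3C+6)$, obtaining $Q$ and $g$. Outside $V$, set $g=1$ on sets meeting a member of $Q$ and $g=0$ elsewhere. Then $(M\cup Q,\,y(1-g))$ is a state. Let $\Delta_j$ be the resulting change in $F_j$.

**The gain.** Terms of (8) within $V$ total at most $(\lambda+5\varepsilon)|Q|$. By (7) and $g\le1$, the terms involving a given $v\notin V$ with $g(v)=1$ total at most $5\mu_v$. So (8) is at most $(\lambda+20\varepsilon)|Q|$, and
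$$\sum_j\hat w_jb_j\Delta_j\ge\Lambda(1-\varepsilon)|Q|-(\lambda+20\varepsilon)|Q|\ge\varepsilon|Q|. \tag{9}$$

**The second-order error.** Let $S$ be the support of $g$. With constants depending only on $\tau,\varepsilon$, the change in $\psi_v$ is at most $O(y_v)\big(\mathbf 1_S(v)+y(\Gamma(v)\cap S)\big)$ in absolute value. Hence
$$b_j|\Delta_j|\le f_j(Q)+O(\tilde f_j(S)).$$
By (7), this gives
$$\sum_j\hat w_jb_j|\Delta_j|\le u(Q)+O(\mu(S))=O(|Q|). \tag{10}$$

We also have $f_j(O)\le k^{a+1}b_j$ and $\sum_{o\in O}\tilde f_j(R_o\cup\Gamma(o))=O(kb_j)$. By Lemma 2(c),
$$|\Delta_j|=O\big(k^{a-1/(\tau-1)}(\ln k)^2+kB'/B\big).$$
Choosing $B$ large makes $\Theta\max_j|\Delta_j|=o(1)$. Up to a positive factor, the change in $\Phi$ is then
$$\sum_j\hat w_jb_j(e^{-\Theta\Delta_j}-1)\le-\Theta(\varepsilon-o(1))|Q|<0,$$
by (9) and (10). This contradicts minimality. ∎

*Proof of Theorem 2.* Choose an irrational $\tau>1$ slightly below $1+1/a$, and $a'$ with $a<a'<1/(\tau-1)$. By Carathéodory's theorem, we may assume that the lottery uses at most $L+1$ packings. Mix it with the uniform lottery on those packings, giving the latter weight $1/\ln k$. Each packing now has probability at least $k^{-a'}$. Let $x'$ be the new marginals, ignore sets outside their support, and put $t_v=(1-1/\ln k)x_v/x'_v\le1$.

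Let $\hat g_j=g_j/(x\cdot g_j)$ and $n_v=\sum_j\hat g_j(v)\le L/B$. Classify the sets with $n_v>0$ by rounding every ratio $\hat g_j(v)/n_v$ down to a multiple of $1/(k^2L)$. There are at most $L'=(k^2L+1)^L$ classes. The *mass* of class $H$ is $m_H=\sum_{v\in H}x_vn_v$, and the masses sum to $L$. Discard classes of mass below $1/(k^2L')$.

Apply Lemma 3, with a sufficiently small error parameter, to $x'$ and the functions
$$f_H(v)=(B/L)\,n_vt_v\mathbf 1_H(v),$$
with $\pi_H$ proportional to $m_H$. Its hypotheses hold when $B$ is large. We obtain a packing $M'$ with $\sum_{v\in M'\cap H}n_vt_v\ge m_H/\alpha$, except in classes of total mass at most $2/k^2$.

Within each successful class, scale $t$ down until equality holds. Set $t=0$ elsewhere. Then
$$\sum_{v\in M'}t_v\hat g_j(v)=(1\pm3/k^2)/\alpha\qquad\text{for all }j.$$
Keep each $v\in M'$ independently with probability $t_v$. The resulting value of each $\hat g_j$ has variance at most $2/(\alpha B)$. For large $B$, Chebyshev's inequality and a union bound finish the proof. ∎

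*Upper bound in Theorem 1.* Apply Theorem 2, with an exponent slightly above $a$, to an optimal lottery and the $c+1$ additive functions $N_\ell/k$ and $w/\max w$. The resulting packing is $\frac{k+1}{k-1}$-fair and has weight at least $(1-1/k)\mathrm{OPT}/\alpha$. Continuity of $\lambda$ gives the bound. ∎

## 5 Instances Attaining the Price

The following gadget is the affine-map construction of [Hajiaghayi and Mittal, 2026]. We include a proof of the form we need.

**Lemma 4.** *Let $p$ be prime, $q=p^h$ and $d=q^2$. There are sets $G(i,j)$, for $i\in[q^{h+1}]$ and $j\in[d]$, all of the same size $(1+O(h/p))d$. Sets with the same $i$ and different $j$ are disjoint, and sets with different $i$ intersect.*

*Proof.* Index $i$ by the $\mathbb F_p$-affine maps $A:\mathbb F_q\to\mathbb F_q$, and $j$ by $\mathbb F_q^2$. Fix an affine basis of $\mathbb F_q$ over $\mathbb F_p$. Consider the following additive maps from $A$ to $\mathbb F_q^2$:
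$$A(s)\,(s,1),\qquad A(z_0)\,(1,0),\qquad A(z_1)\,(z_0,1)-A(z_0)\,(z_1,1).$$
Here $s\in\mathbb F_q$, the point $z_0$ ranges over the basis, and we take one $z_1\ne z_0$ on each $\mathbb F_p$-line through $z_0$.

If $A\ne0$, then $A(z_0)\ne0$ for some $z_0$, and the values include a nonzero vector in every direction. This is immediate for the direction $(1,0)$, and for $(s,1)$ when $A(s)\neq0$. If $A(s)=0$, write $s=(1-b)z_0+bz_1$ with $b\in\mathbb F_p\setminus\{0\}$. The third map then equals $-A(z_0)b^{-1}(s,1)$.

Let $\mathcal L$ list all $\mathbb F_q$-multiples of these maps, so that $|\mathcal L|=(1+O(h/p))d$. For $A\ne0$, their values cover $\mathbb F_q^2$. Take $G(A,j)=\{(\phi,\phi(A)+j):\phi\in\mathcal L\}$. ∎

*Lower bound in Theorem 1.* Put $\tau=1+1/a$, let $r$ attain $\lambda(\tau)$, and fix $0<\varepsilon<r-\tau$. Fix an integer $h>2a$. By the prime number theorem, Lemma 4 gives a gadget with $r|G(i,j)|+1\le k$, $d=(1-o(1))k/r$ and $q^{h+1}\ge c$.

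**An expanding hypergraph.** Take $r$ parts of $n$ vertices each. Form $d$ independent perfect matchings, each from $r$ independent uniform permutations. Let $s_0=n\ln k/c$. We claim that, with positive probability, any $s$ edges with $1\le s\le s_0$ cover more than $u=(r-\tau-\varepsilon)s$ vertices.

For a given $s$, the failure probability is at most
$$\Big(\frac{ern}{u}\Big)^{u}\Big(\frac{end}{s}\Big)^{s}\Big(\frac un\Big)^{rs}\le\Big(O(d)\,(s/n)^{\tau-1+\varepsilon}\Big)^{s}\le\big(k^{-a\varepsilon+o(1)}\big)^{s}.$$
These bounds sum to less than $1$ for large $k$. Fix such a hypergraph.

**The instance.** Give each vertex its own copy of the gadget, with all elements colored $c$. For each *type* $i\in[c-1]$ and each edge of the $j$th matching, create a set of weight $1$. It contains $G(i,j)$ in the gadget of each of the edge's $r$ vertices, and one private element of color $i$.

The $nd$ sets of one type form a packing. Choose the proportions so that the uniform lottery over the types is fair. Then $\mathrm{OPT}\ge nd$. The proportions do not depend on $n$, so the instance is $B$-large once $n$ is large.

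**Fair packings are small.** Suppose a $\gamma$-fair packing has $m_i$ sets of type $i$. Then $m_i\le\gamma m_{i'}$ for all types $i,i'$. By Lemma 4, different types use disjoint sets of vertices.

If some $m_i$ exceeded $s_0$, every type would cover at least $(r-\tau-\varepsilon)\lfloor s_0/\gamma\rfloor$ vertices. For large $k$ and $n$, the total would exceed $rn$. Hence every $m_i\le s_0$, and expansion gives $(r-\tau-\varepsilon)\sum_im_i\le rn$. Therefore
$$\frac{\mathrm{OPT}}{\mathrm{OPT}_\gamma}\ge\frac{d\,(r-\tau-\varepsilon)}{r}=(1-o(1))\,\frac{r-\tau-\varepsilon}{r^2}\,k .$$
Letting $\varepsilon\to0$ completes the proof of Theorem 1. ∎
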